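# Point Location with Near-Linear Storage for Parametric Programs in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—An explicit predictive controller must find the critical region that contains the measured state, ideally from a table not much larger than the controller itself. We study this problem for any fixed number $d$ of parameters. Consider a parametric linear program with arbitrary real data whose $N$ critical regions have $\Phi$ flags (maximal chains of faces) in total. For every fixed $\varepsilon>0$, we construct a table of size $O(\Phi^{1+\varepsilon})$ that locates every parameter exactly in a number of arithmetic operations polylogarithmic in $\Phi$. The same bounds hold for linear optimisation over any polytope in $\mathbb R^d$ with $\Phi$ flags. For $d\ge5$, published storage bounds for this query time are about $N^{\lfloor d/2\rfloor}$, even when $\Phi=O(N)$.

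An extension treats strictly convex parametric quadratic programs whose data and parameters have bit size $L$. For these we prove that an exact search tree exists with $N L^{O(d)}$ nodes and depth $O(\log N+\log L)$.

## I. INTRODUCTION

Model predictive control of a constrained linear system requires the solution of a linear or quadratic program at every sampling instant. The optimiser is a piecewise affine function of the state and can be computed in advance [1], [2]. What remains on-line is *point location*: deciding which critical region contains the state.

Jones and Maciejowski [3] identified the critical regions of a parametric linear program (pLP) with the vertices of a projected polytope, and enumerated them by reverse search in time linear in their number. They observed that storing and searching the set of regions is what limits the size of tractable problems. Their method removes this search from the off-line computation. The on-line controller, however, must still perform it.

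Binary search trees [4] are the usual tool, but they have no near-linear size guarantee. The logarithmic-time method of [5] relies on approximate nearest-neighbour search. Exact structures with near-linear storage and polylogarithmic query time are known for polytopes of dimension three [6] and four [7]. In higher dimensions, the published bounds for a polytope with $N$ vertices offer either fast queries with about $N^{\lfloor d/2\rfloor}$ storage, or near-linear storage with about $N^{1-1/\lfloor d/2\rfloor}$ operations per query [8], [9]. These bounds do not improve when the polytope has few faces.

This paper shows that, in every fixed dimension, polylogarithmic queries need only $O(\Phi^{1+\varepsilon})$ storage, where $\Phi$ is the number of flags. For a simple $d$-polytope, $\Phi=d!\,N$. The coordinates may be arbitrary real numbers, and no condition number or bit length enters the bounds.

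The method searches over parallel sections of the polytope. Each section stores only the part that cannot be recovered by convexity from other sections. The remainder is recomputed when a query needs it. The essential point is that this *relative* problem reproduces itself one dimension lower, so the construction can be repeated down to dimension zero.

Two ingredients come from earlier work. Omitting features shared with an enclosing separator goes back to the chain method of Lee and Preparata [10], and related pruning is used to compute convex hulls in dimensions four and five [11], [12]. Sections are evaluated by Megiddo's parametric search [13], nested as in [14].

Section II collects the tools, and Section III states the main theorem and its consequence for pLPs. The structure is defined in Section IV and analysed in Section V. Section VI treats other geometric queries and, by a different argument that requires bounded precision, quadratic programs. Section VII gives an example.

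### NOTATION

The dimension $d$ is fixed, and implied constants may depend on it. Arithmetic operations and comparisons on real numbers have unit cost. A vector in $\mathbb R^k$ is written $x=(x_1,x')$. The *support function* of a polyhedron $P$ is $h_P(x)=\sup\{x^Tz\mid z\in P\}$, and $\oplus$ is the Minkowski sum.

A *chain* is a strictly increasing sequence of nonempty faces, and a *flag* is a maximal chain. We assume $\Phi\ge2$ throughout.

## II. PRELIMINARIES

### A. Sections

For a polytope $P\subset\mathbb R^k$ and $c\in\mathbb R$, write
$$P[c]=\{z\in P\mid z_1=c\},\qquad P|c=\{z'\in\mathbb R^{k-1}\mid (c,z')\in P\}.$$
We identify the faces of these two polytopes and put $P[\pm\infty]=\emptyset$.

We use the following standard facts. Intersection with the hyperplane $z_1=c$ is an order isomorphism from the faces of $P$ whose relative interior meets the hyperplane onto the nonempty faces of $P[c]$. The face of $P$ that corresponds to a face of $P[c]$ is its *carrier*. The carrier of a vertex is either a vertex on the hyperplane or an edge with endpoints strictly on opposite sides.

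### B. Evaluators

**Definition 1 (Evaluator):** An *evaluator* for a polytope $P\subset\mathbb R^k$ is a deterministic program with a read-only table. It accesses its input $x\in\mathbb R^k$ only through *tests*, which return the sign of $a^Tx$ for a vector $a$ that the program has computed. It either reports that $P$ is empty or returns a vector $a$ with $a^Tx=h_P(x)$. Its time is the worst-case number of tests and operations.

Evaluators for two polytopes give one for the convex hull of their union, by comparing the outputs, and one for their Minkowski sum, by adding the outputs. An evaluator for $P$ also gives one for any affine image of $P$. These constructions cost a constant factor in time.

An evaluator can be run at $x(\delta)=x+\delta y_1+\dots+\delta^jy_j$ for all sufficiently small $\delta>0$ at once. Each test is answered by the first nonzero number among $a^Tx,a^Ty_1,\dots,a^Ty_j$.

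**Lemma 1:** If $P\ne\emptyset$ and $y_1,\dots,y_j$ span $\mathbb R^k$, then the run at $x(\delta)$ returns a vertex of $P$ that maximises $x^Tz$. This vertex is the unique maximiser for $x(\delta)$ when $\delta$ is small.

*Proof:* No nonzero test vanishes at $x(\delta)$, so the run is the same in a neighbourhood of $x(\delta)$. The output $a$ is therefore the gradient of $h_P$ there, which is the unique maximising vertex. Letting $\delta\to0$ gives $a^Tx=h_P(x)$. ∎

The next lemma is Megiddo's parametric search [13]. We include the proof because it matters that the result is again an evaluator.

**Lemma 2:** An evaluator for $P$ with time $\tau$ gives, for every $c\in\mathbb R$, an evaluator for $P|c$ with time $O(\tau^2)$ that uses the same table.

*Proof:* Two runs, at $(\pm1,0)$, decide whether $P|c$ is empty. Suppose that it is not. By linear programming duality, the convex function
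$$g(t)=h_P(t,x')-ct$$
attains its minimum, and the minimum equals $h_{P|c}(x')$.

Simulate the evaluator at $(t,x')$, where $t$ stands for an unknown minimiser. A test has the form $\alpha t+a^Tx'$. If $\alpha=0$, it is a test on $x'$. Otherwise its root $t_0=-a^Tx'/\alpha$ is a linear form in $x'$.

In that case, run the evaluator at $(t_0\pm\delta,x')$. All tests in these two runs reduce to tests on $x'$. The outputs give the one-sided derivatives of $g$ at $t_0$ and express $g(t_0)$ as a linear form in $x'$. If $t_0$ is a minimiser, return this form. If not, all minimisers lie strictly on a known side of $t_0$, which answers the simulated test.

Suppose that the simulation ends with output $(\alpha,a)$. The values of $t$ consistent with its answers form an open interval that contains the minimisers. On this interval $g(t)=(\alpha-c)t+a^Tx'$. Hence $\alpha=c$, and we return $a$.

There are at most $\tau$ simulated tests, each costing $O(\tau)$. ∎

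## III. POINT LOCATION AS VERTEX SEARCH

The main result is the following. It is proved in Sections IV and V.

**Theorem 1:** Fix $d$ and $\varepsilon>0$. Let a polytope $Q\subset\mathbb R^d$ be given by the real coordinates of its vertices and the list of its $\Phi$ flags. A table of size $O(\Phi^{1+\varepsilon})$ can be built deterministically in time $O(\Phi^{1+\varepsilon})$, from which a vertex maximising $x^Tz$ over $Q$ is found in time $(\log\Phi)^{O(1)}$ for every $x\in\mathbb R^d$. The constants and the exponent depend only on $d$ and $\varepsilon$.

To apply it, consider the pLP
$$\min_\lambda\{(Ex)^T\lambda\mid\lambda\in D\},\qquad D=\{\lambda\ge0\mid A\lambda=b\},\qquad x\in\mathcal X, \tag{1}$$
where $\mathcal X\subseteq\mathbb R^d$ is a full-dimensional polyhedral cone on which the optimum is finite. A constant term in the cost and a polytopic parameter set are brought to this form by homogenisation, which adds one parameter [3].

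By the *critical regions* we mean the maximal full-dimensional cones on which the optimal value is linear. If $D$ is nondegenerate, as it is after the perturbation used in [3], then each region has a basis that is optimal throughout it. This basis determines the control law.

**Corollary 1:** Fix $d$ and $\varepsilon>0$. If the critical regions of (1) have $\Phi$ flags in total, then a table of size $O(\Phi^{1+\varepsilon})$ finds a critical region containing any given $x\in\mathcal X$ in time $(\log\Phi)^{O(1)}$.

*Proof:* Let $\mathcal X^\circ=\{y\mid x^Ty\le0\ \forall x\in\mathcal X\}$ and $Q_\infty=(-E^TD)\oplus\mathcal X^\circ$. The support function of $Q_\infty$ is minus the optimal value on $\mathcal X$ and is infinite elsewhere. The critical regions are thus the normal cones of the vertices of $Q_\infty$, as in [3, Theorem 4], and $Q_\infty$ has $\Phi$ flags.

Take $x_0$ in the interior of $\mathcal X$. Intersect $Q_\infty$ with a halfspace $x_0^Tz\ge\beta$ that contains all its vertices strictly. The result is a polytope $Q$. Each flag of $Q$ is determined by a flag of $Q_\infty$ and the number of its own faces that lie in the cutting hyperplane. Hence $Q$ has at most $(d+1)\Phi$ flags.

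Run the evaluator for $Q$ constructed below as in Lemma 1, with $y_1=x_0$ followed by the unit vectors. Then $x(\delta)$ is interior to $\mathcal X$, so the vertex returned is a vertex of $Q_\infty$. A binary search in the sorted vertex list gives its region. ∎

## IV. RELATIVE SEARCH

### A. Nodes

**Definition 2 (Node):** A *node* in $\mathbb R^k$ is a triple $(P,V,G)$. Here $P\subset\mathbb R^k$ is a nonempty polytope and $V$ is a set of its vertices, called *active*. The *background* $G\subseteq P$ is a possibly empty polytope that contains every inactive vertex of $P$.

The root is $(Q,\text{all vertices of }Q,\emptyset)$, and every other $P$ will be an iterated section of $Q$. The sets $P$, $V$ and $G$ are not kept in the table.

Fix an integer $K\ge1$. Let $\omega$ be the number of chains of $Q$ that begin at a vertex, so that $\omega\le2^d\Phi$, and put $r=\lfloor\omega^{1/K}\rfloor+1$.

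Consider a node with $k\ge1$. Its *keys* $c_1<\dots<c_m$ are the distinct first coordinates of its active vertices. Distinct vertices of $P$ have distinct carriers in $Q$, so $m\le\omega<r^K$. The *level* of $c_i$ is the least $\ell\in\{1,\dots,K\}$ for which $r^{K-\ell}$ divides $i$.

For a key $c$, let $c^-$ and $c^+$ be the nearest keys of smaller level to its left and right. If there is no such key, use $-\infty$ or $+\infty$. Put $I_c=(c^-,c^+)$.

Intervals that belong to keys of the same level are equal or disjoint, and each belongs to at most $r-1$ keys of that level. Therefore
$$\text{every real number lies in }I_c\text{ for fewer than }rK\text{ keys }c. \tag{2}$$

The node has one *child* $(P|c,V_c,G_c)$ for each key $c$. The set $V_c$ consists of those vertices of $P|c$ whose carrier contains some $v\in V$ with $v_1\in I_c$. The background is
$$G_c=\operatorname{conv}\big(G\cup P[c^-]\cup P[c^+]\big)\,\big|\,c. \tag{3}$$

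**Lemma 3:** Every child is a node in $\mathbb R^{k-1}$.

*Proof:* The section $P[c]$ contains an active vertex of $P$, so it is nonempty. Convexity gives $G_c\subseteq P|c$.

Let $y$ be a vertex of $P[c]$ that is not in $V_c$. If its carrier is a vertex, that vertex is inactive because $c\in I_c$, and hence it lies in $G$.

Otherwise the carrier is an edge $[p,q]$ with $p_1<c<q_1$. If $q_1<c^+$, then $q$ is inactive and lies in $G$. If $q_1\ge c^+$, then the segment $[y,q]$ meets $P[c^+]$. The same alternative holds on the side of $p$. Thus $y$ lies between two points of $G\cup P[c^-]\cup P[c^+]$, and so it belongs to the background (3). ∎

### B. Query Procedure

For each node, the table holds its sorted keys and pointers to its children, to its parent, and to its siblings at $c^-$ and $c^+$.

Every vertex of $P$ lies either in $G$ or on the section through a key. Consequently
$$h_P(x)=\max\Big\{h_G(x),\ \max_i\psi(c_i)\Big\},\qquad \psi(c)=cx_1+h_{P|c}(x'), \tag{4}$$
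where $h_\emptyset=-\infty$. The function $\psi$ is concave on the range of $z_1$ over $P$. Its maximum over the keys can therefore be found by a binary search that compares consecutive keys. If two consecutive values are equal, both are maximal among the keys.

**Algorithm 1: Relative Search**

VALUE$(\text{node},x)$

1. If the node lies in $\mathbb R^0$, return the vector of length zero.
2. Compute $a=$ BACKGROUND$(\text{node},x)$.
3. If there are keys, find the best one by binary search. The value $\psi(c)$ is represented by the vector $(c,\text{VALUE}(\text{child at }c,x'))$.
4. Return the better of $a$ and the vector found in Step 3, ignoring either one if it is absent.

BACKGROUND$(\text{node},x)$

1. At the root, report that the background is empty.
2. Otherwise, let $c$ be the key of the node in its parent. Form the evaluator that, on input $y$, returns the best of BACKGROUND$(\text{parent},y)$ and the vectors $(c^\pm,\text{VALUE}(\text{sibling at }c^\pm,y'))$. Infinite $c^\pm$ are omitted.
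3. Apply Lemma 2 to this evaluator with the number $c$, and run the result at $x$.

The background of a child uses the background of its parent and the values of siblings of smaller level. It never uses the value of the parent, so the recursion is not circular.

## V. COMPLEXITY

### A. Time Complexity

Let $\Lambda$ be a sufficiently large constant multiple of $\log\Phi$, with the constant depending only on $d$. Define $e_0=1$ and $e_k=(3e_{k-1})^{K+1}$.

**Lemma 4:** Suppose that BACKGROUND at a node $(P,V,G)$ in $\mathbb R^k$ is an evaluator for $G$ with time at most $\tau$, where $\tau\ge\Lambda$. Then VALUE at this node is an evaluator for $P$ with time at most $\tau^{e_k}$.

*Proof:* We use induction on $k$. The case $k=0$ is immediate.

For $k\ge1$, put $\tau_0=\tau$ and $\tau_\ell=\tau_{\ell-1}^{3e_{k-1}}$. We show, by induction on $\ell$, that VALUE at each child of level $\ell$ is an evaluator with time at most $\tau_\ell$.

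The siblings used by such a child have smaller level. By (3) and Lemma 2, its BACKGROUND is therefore an evaluator for $G_c$ with time
$$O\big((\tau+2\tau_{\ell-1})^2\big)\le\tau_{\ell-1}^3 .$$
Lemma 3 and the statement for $k-1$ now give the claim.

By (4), VALUE at the node is correct. Its comparisons are tests on differences of returned vectors, so it is an evaluator. Its time is at most
$$\tau+O(\log\Phi)\,\tau_K\le\tau^{1+(3e_{k-1})^K}\le\tau^{e_k}.\qquad∎$$

We have $\log_3e_d=\sum_{j=1}^d(K+1)^j\le2(K+1)^d$. Applying Lemma 4 at the root, and then Lemma 1, gives an optimal vertex in time
$$O\big(\Lambda^{e_d}\big),\qquad e_d\le9^{(K+1)^d}. \tag{5}$$

### B. Space Complexity

Call a chain of $P$ *active* if it begins at an active vertex. The *weight* of a node is its number of active chains. The root has weight $\omega$.

**Lemma 5:** The children of a node of weight $w$ have total weight at most $rKw$.

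*Proof:* Fix a key $c$ and an active chain of the child at $c$. Replace each face of the chain by its carrier in $P$.

If the resulting chain begins at a vertex, this vertex is active and has first coordinate $c$. Otherwise the chain begins at an edge that has an active endpoint $v$ with $v_1\in I_c\setminus\{c\}$. In this case, put such an endpoint in front of the chain.

In both cases we obtain an active chain of $P$ whose initial vertex has first coordinate in $I_c$. That coordinate shows which case occurred, so the map is injective for fixed $c$. By (2), each active chain of $P$ is obtained for fewer than $rK$ keys. ∎

A node has no more keys than its weight, and the table uses constant space per key. Its size is therefore
$$O\Big(\sum_{j=0}^{d-1}(rK)^j\omega\Big)=O\big(K^{d-1}\Phi^{1+(d-1)/K}\big). \tag{6}$$

### C. Construction

*Proof of Theorem 1:* Take $K=\lceil2d/\varepsilon\rceil$. The query and storage bounds follow from (5) and (6). It remains to build the table.

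Compute the affine hulls of the faces of $Q$ from their vertices. Name each face of an iterated section by its carrier in $Q$. Its affine hull is the intersection of the carrier's affine hull with the flat that defines the section, and is found in constant time.

Build the nodes depth first, taking children in order of level. When a node is reached, its BACKGROUND procedure is then available and runs in polylogarithmic time. The node receives the list of its active chains. This list contains its active vertices and the edges at them, and so it determines the keys.

We also need the second endpoint of each edge at an active vertex $v$. If that endpoint is active, it appears in the list. Otherwise it lies in $G$. Since $G\subseteq P$, it is then the point of $G$ on the line of the edge that is farthest from $v$. To find it, make the line parallel to the last axis by a linear change of coordinates, and apply Lemma 2 to $G$ successively in the first $k-1$ coordinates. This takes polylogarithmic time.

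The list for the child at $c$ is obtained from the active chains that begin at a vertex $v$ with $v_1\in I_c$:

- If $v_1\ne c$, keep the chain when its second face is an edge that strictly crosses $z_1=c$, and delete $v$ from it.
- If $v_1=c$, keep the chain when the relative interior of each of its faces meets $z_1=c$. For a face $F$, this holds exactly when the edges of $F$ at $v$ all lie in the hyperplane or leave it on both sides.

The incidences needed for these checks are in the list. Sorting retrieves them and removes duplicates.

By (2) and Lemma 5, the total time is $(rK)^d\,\omega\,(\log\Phi)^{O(1)}=O(\Phi^{1+\varepsilon})$. ∎

*Remark 1:* The constants in (5) and (6) do not depend on $K$. Letting $K$ grow sufficiently slowly with $\Phi$ gives storage $\Phi^{1+o(1)}$ together with query time $\Phi^{o(1)}$.

### D. Comparison to Existing Approaches

For a simple polytope with $N$ vertices, Theorem 1 reduces the storage needed for polylogarithmic queries from about $N^{\lfloor d/2\rfloor}$ [8], [9] to $O(N^{1+\varepsilon})$.

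In the setting of [3], each vertex of $E^TD$ has at most $e=\dim D$ edges. A flag is determined by its vertex and at most $d-1$ of these edges, so $E^TD$ has at most $Ne^{d-1}$ flags. The exponent of $N$ in the storage is again $1+\varepsilon$.

The exponent in (5) is very large. The theorem concerns asymptotic complexity, and we make no claim of practical speed.

## VI. EXTENSIONS

### A. Other Geometric Queries

Barba and Langerman [15] test two independently preprocessed polytopes for intersection in logarithmic time. They use storage $O(f^{\lfloor d/2\rfloor+\varepsilon})$ for a polytope with $f$ faces. For simple or simplicial polytopes $\Phi=O(f)$, so the following gives near-linear storage with polylogarithmic time.

**Corollary 2:** Fix $d$ and $\varepsilon>0$.

1. Two polytopes in $\mathbb R^d$ with at most $\Phi$ flags each, preprocessed independently as in Theorem 1, can be tested for intersection in time $(\log\Phi)^{O(1)}$. They may first be moved by affine maps supplied with the query.
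2. For points in general position in $\mathbb R^d$ whose Delaunay triangulation has $f$ simplices, exact nearest-neighbour queries can be answered in time $(\log f)^{O(1)}$ with storage $O(f^{1+\varepsilon})$.

*Proof:* For the first statement, form an evaluator for $P\oplus(-P')$ and apply Lemma 2 successively $d$ times with $c=0$. The last section is nonempty exactly when $P$ and $P'$ meet.

For the second, lift each point $p$ to $(2p,-\|p\|^2)$, and add one point far below an interior point of their convex hull. The resulting polytope is simplicial and has $O(f)$ facets. Maximising in the direction $(x,1)$ finds a nearest neighbour of $x$. ∎

### B. Quadratic Cost

After completing the square, a strictly convex parametric quadratic program takes the form [2]
$$\min_u\{\tfrac12u^THu\mid Cu\le w+Sx\},\qquad H\succ0, \tag{7}$$
with $n$ constraints. With $M=CH^{-1}C^T$, its optimality conditions are
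$$s=M\lambda+w+Sx,\qquad s,\lambda\ge0,\qquad s^T\lambda=0.$$

Let $J$ be a set of linearly independent constraints. Setting $s_J=0$, and $\lambda_i=0$ for $i\notin J$, makes $(s,\lambda)$ an affine function of $x$. The *critical region* of $J$ is the set on which this function is nonnegative. Such regions need not be the pieces of a convex piecewise affine function, so Theorem 1 does not apply.

**Theorem 2:** Fix $d$. Let (7) have rational data of total bit size at most $L$. Let $U\subset\mathbb Q^d$ be a set of feasible parameters, each of bit size at most $L$, that is covered by $N$ critical regions. Then there exists a binary tree with $NL^{O(d)}$ nodes and depth $O(\log N+\log L)$ that returns, for every $x\in U$, the optimal active set and an affine law that is optimal at $x$. Each node tests at most $2d$ linear inequalities.

Unlike Theorem 1, this result depends on the precision, and we do not claim a bound on the construction time. For comparison, locating $x$ in the arrangement of all region boundaries takes storage $O((nN)^d)$ [16].

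The proof uses a hierarchy of local norms, as in approximate polytope membership [17], and a covering estimate similar in spirit to [18]. Here the norms come from the central path [19]. The first step adapts the ring separators used for doubling metrics [20].

**Lemma 6:** Let $U\subset\mathbb R^d$ be finite and put $\rho=1/(4d)$. Suppose that seminorms $\nu_{x,t}$, for $x\in U$ and $t=0,\dots,T$, satisfy the following for all $x,y\in U$:

- (i) if $\nu_{x,t}(y-x)\le1$, then $\nu_{x,t}$ and $\nu_{y,t}$ are within a factor $2$ of each other;
- (ii) $\nu_{x,t+1}\le2\nu_{x,t}$;
- (iii) $\nu_{x,0}(y-x)\le\rho$.

Put $\delta=\rho/(8\log_2(2|U|))$. Let $W\subseteq U$ contain, for each $x\in U$, a *witness* $p$ with $\nu_{x,t}(p-x)\le\delta$ for all $t$. Then there is a binary tree of depth $O(\log 2|W|)$ with $O(|W|\log2|W|)$ nodes, each testing at most $2d$ linear inequalities, that takes every $x\in U$ to a label $q\in W$ with $\nu_{q,T}(x-q)\le1$.

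*Proof:* For each $q\in W$ and each $t$, an Auerbach basis gives a $d\times d$ matrix $Z$ with
$$\|Zv\|_\infty\le\nu_{q,t}(v)\le d\|Zv\|_\infty .$$
Put $\varphi_{q,t}(x)=\|Z(x-q)\|_\infty$. Then $\varphi_{q,t}(x)\le4\rho$ implies $\nu_{q,t}(x-q)\le1$.

Each tree node holds a nonempty set $Y\subseteq W$ that contains the witnesses of all points reaching it. The root holds $W$. Let $\Gamma=(32d)^d$. Call a pair $(q,t)$ with $q\in Y$ *heavy* if $\varphi_{q,t}\le\rho$ on at least $|Y|/(2\Gamma)$ points of $Y$. Heavy pairs exist by (iii). Choose one with the largest $t$, and write $\varphi=\varphi_{q,t}$.

If $t<T$, then at most half of $Y$ satisfies $\varphi\le4\rho$. Suppose otherwise, and divide $[-4\rho,4\rho]^d$ into $\Gamma$ cubes of side $\rho/(4d)$. One cube contains $Z(p-q)$ for more than $|Y|/(2\Gamma)$ points $p\in Y$. Any two of these points satisfy $\nu_{q,t}(p-p')\le\rho/4$, and so $\nu_{p',t+1}(p-p')\le\rho$ by (i) and (ii). This makes $(p',t+1)$ heavy, a contradiction.

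By averaging, choose $\theta\in[2\rho,3\rho]$ such that at most $(8\delta/\rho)|Y|$ points of $Y$ satisfy $|\varphi-\theta|\le4\delta$. The node tests whether $\varphi(x)\le\theta$. Its two children hold
$$Y_{\rm in}=\{p\in Y\mid\varphi(p)\le\theta+4\delta\},\qquad Y_{\rm out}=\{p\in Y\mid\varphi(p)>\theta-4\delta\}.$$
If $t=T$, the inner child is instead a leaf labelled $q$, which is a valid label. A child with an empty set is omitted.

If either $x$ or its witness $p$ has $\varphi\le4\rho$, then at most two applications of (i) give $|\varphi(x)-\varphi(p)|\le4\delta$. Thus $x$ and its witness reach the same child.

The set $Y_{\rm out}$ excludes all points with $\varphi\le\rho$, and $|Y_{\rm in}|\le|Y|/2$ when $t<T$. Sizes therefore decrease by a factor at most $1-1/(2\Gamma)$ at each step, which bounds the depth. The total size of the sets grows by a factor at most $1+8\delta/\rho$ from one depth to the next, so it remains $O(|W|)$. This bounds the number of nodes. ∎

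*Proof of Theorem 2:* Assign each $x\in U$ to one of the $N$ regions that contain it, and let $(s^*(x),\lambda^*(x))$ be the corresponding solution. Since $U$ is finite, there is $\gamma>0$ such that every positive entry of every $s^*(x)$ is at least $\gamma$. Choose $\bar\mu>0$, and then $\kappa\in(0,1]$, such that
$$\big(\sqrt{\|M\|}+\sqrt2\big)\sqrt{(n+1)\bar\mu}<\gamma/3,\qquad \kappa\|\lambda^*(x)\|^2\le\bar\mu\quad(x\in U).$$

*1) Central points.* For $\mu\ge\bar\mu$, let $z(x,\mu)=(s,\lambda)>0$ be the solution of
$$s=(M+\kappa I)\lambda+w+Sx,\qquad s_i\lambda_i=\mu\quad(i=1,\dots,n). \tag{8}$$
It exists and is unique, because (8) is the stationarity condition of the coercive, strictly convex function $\frac12\lambda^T(M+\kappa I)\lambda+(w+Sx)^T\lambda-\mu\sum_i\log\lambda_i$.

Let $(\tilde s,\tilde\lambda)\ge0$ satisfy the linear equation in (8). Then $(s-\tilde s)^T(\lambda-\tilde\lambda)\ge0$, which is
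$$\sum_i\Big(\frac{\tilde s_i}{s_i}+\frac{\tilde\lambda_i}{\lambda_i}\Big)\le n+\frac{\tilde s^T\tilde\lambda}{\mu}. \tag{9}$$
Applying (9) to $\tilde z(x)=(s^*+\kappa\lambda^*,\lambda^*)$ gives
$$\tilde z(x)\le(n+1)\,z(x,\mu). \tag{10}$$

Put $\eta=1/(100n)$, and suppose that every product $\tilde s_i\tilde\lambda_i$ lies between $(1-\eta)^2\mu$ and $(1+\eta)^2\mu$. Each summand in (9) is then at least $2(1-\eta)$, and hence each is at most $2+5n\eta=2.05$. Its two terms have product at least $0.98$, so
$$\tilde s_i/s_i,\ \ \tilde\lambda_i/\lambda_i\ \in\ [0.75,\,1.3]. \tag{11}$$

Finally, $(s-s^*)^T(\lambda-\lambda^*)\le n\mu$ and $s-s^*=M(\lambda-\lambda^*)+\kappa\lambda$. Together these give
$$(\lambda-\lambda^*)^TM(\lambda-\lambda^*)+\tfrac\kappa2\|\lambda\|^2\le(n+1)\mu. \tag{12}$$
It follows that $\|s-s^*\|<\gamma/3$ at $\mu=\bar\mu$. It also follows that $s_i=\mu/\lambda_i\to\infty$ as $\mu\to\infty$.

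*2) Seminorms.* Put $\mu_t=(1+\eta)^{T-t}\bar\mu$ and
$$\nu_{x,t}(v)=\frac1\eta\min\Big\{\max_i\frac{|\Delta_i|}{z_i(x,\mu_t)}\ \Big|\ \Delta=(\Delta s,\Delta\lambda),\ \ \Delta s=(M+\kappa I)\Delta\lambda+Sv\Big\}.$$

Suppose that $\nu_{x,t}(y-x)\le1$, and let $\Delta$ attain the minimum. Applying (11) at $y$ to $z(x,\mu_t)+\Delta$ shows that $z(x,\mu_t)$ and $z(y,\mu_t)$ agree entrywise within a factor $2$. This proves (i).

Applying (11) at $\mu_{t+1}$ to $z(x,\mu_t)$ proves (ii). Taking $\Delta=(Sv,0)$ and $T$ sufficiently large proves (iii).

*3) Witnesses.* Since $\log|U|=O(L)$, the number $\xi=\delta\eta/(n+1)$ is at least $L^{-O(1)}$. By Cramer's rule, every nonzero entry of $(s^*(x),\lambda^*(x))$ lies between $2^{-L^{O(1)}}$ and $2^{L^{O(1)}}$.

Within each region, group the assigned points by recording, for each entry, whether it is zero or in which interval $[(1+\xi)^j,(1+\xi)^{j+1})$ it lies. The entries are affine in $x$. The groups are therefore determined by an arrangement of $L^{O(1)}$ hyperplanes in $\mathbb R^d$, and there are $L^{O(d)}$ of them. Let $W$ contain one point from each group, so that $|W|\le NL^{O(d)}$.

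If $p$ and $x$ are in the same group, then $\Delta=\tilde z(p)-\tilde z(x)$ is admissible for $v=p-x$ and satisfies $|\Delta|\le\xi\tilde z(x)$ entrywise. By (10), $\nu_{x,t}(p-x)\le\delta$ for every $t$.

*4) Leaves.* Lemma 6 now gives a tree of the stated size and depth. If $x$ reaches the label $q$, then $s(x,\bar\mu)$ and $s(q,\bar\mu)$ agree within a factor $2$. Each is within less than $\gamma/3$ of the corresponding $s^*$. Hence $s^*(x)$ and $s^*(q)$ have the same zero entries, so $x$ and $q$ have the same optimal active set.

The optimiser at $x$ also solves the problem in which these active constraints are imposed as equalities and the others are dropped. That solution is an affine function of $x$, and it is stored at the leaf. ∎

## VII. EXAMPLE

Let $Q\subset\mathbb R^3$ be the pyramid with apex $0$ and base vertices $p_i=(i,i^2,1)$, $i=1,\dots,m$. The keys of the root are $0,\dots,m$. For $c\ge1$, the section at $c$ has a vertex on every edge $[0,p_i]$ with $i\ge c$. Storing all sections in full would therefore take $\Omega(m^2)$ space, although $Q$ has only $O(m)$ flags.

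In the relative structure, the edge $[0,p_i]$ gives an active vertex of the child at $c$ only when $0$ or $i$ lies in $I_c$. By (2), this happens for fewer than $2rK$ keys. Every other crossing is a convex combination of the crossings at $c^-$ and $c^+$, and is accounted for by BACKGROUND when it is needed. The children of the root thus have $O(Km^{1+1/K})$ active vertices in total.
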